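# On the limit law of the stability radius of a random lexicographic minimax integer problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** A system of $m$ linear equations in $n$ integer variables is solved approximately by lexicographic minimization of its sorted absolute residuals. We assume that $m$ is of order $n$ and that the rows are independent copies of a sub-Gaussian vector with added Gaussian noise. The feasible set is any exponentially large set of integer points with a common $l_1$-norm $h$ and a common Euclidean norm $O(\sqrt n)$. Let $\rho$ be the stability radius and $s$ the difference between the two largest residuals of the optimal solution. We prove that the probability of $2h\rho>\theta s$ tends to $1/(1+\theta)$, whatever the structure of the feasible set. The radius is of order $n^{-3/2}$, and when it is exceeded the optimum jumps by a distance of order $\sqrt n$.

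**Keywords:** integer optimization, absolute values of linear functions, lexicographic minimax, inconsistent systems, stability radius, limit law, binary perceptron.

## 1. Introduction

When a linear system has no solution in a prescribed set of integer points, one settles for a point with the smallest residuals. The stability radius is the largest error in the coefficients that this choice survives (see Sotskov et al., 1995). The usual formulas and bounds for it involve a minimum over all feasible solutions. For linear 0–1 programs, post-optimal analysis is in general as hard as optimization itself (van Hoesel and Wagelmans, 1999).

Emelichev, Gurevsky and Kuzmin (2010) took the absolute residuals as lexicographically ordered criteria and characterized five types of stability for an arbitrary finite feasible set. Bounds on the radius in the Boolean case are given by Emelichev and Gurevsky (2007). For a generic matrix all five radii are positive, so the remaining question is their size. Also, for a generic matrix a fixed order of criteria lets the first equation alone select the optimum. To approximate the whole system, we sort the residuals before comparing them. This is the lexicographic max-ordering principle (Ehrgott, 2005).

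This paper finds the limit distribution of all five radii for random systems with proportionally many equations, under assumptions (A1)–(A3) of Section 2. The normalization uses only the residuals of the optimal solution, and the limit has no free parameters. Once the optimum is known, one matrix–vector product therefore gives an asymptotically exact confidence interval for its stability radius. No other feasible solution has to be examined.

For a linear objective, random stability is the subject of the winner gap estimates of Beier and Vöcking (2006). Friedlander (2026) studies the radius itself and obtains exponential limits under additional hypotheses.

For the largest absolute residual, the closest work concerns the whole cube $\{-1,1\}^n$, where the problem is called the symmetric binary perceptron. Perkins and Xu (2021) and Abbe et al. (2021) showed that its typical solutions are isolated. Altschuler (2023a) and Sah and Sawhney (2023) described the fluctuations of its threshold. These proofs compare the number of solutions with its mean, and that comparison fails for general feasible sets (Example 2). For general sets, Altschuler (2023b) obtained concentration results for the optimal value.

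Our proof does not need the asymptotics of the optimal value. It uses two operations that preserve the optimum. The first appends equations which the optimum already satisfies. The resulting double count resembles sampling arguments in geometric and scenario optimization (Gärtner and Welzl, 2001; Calafiore and Campi, 2006). The second rescales the largest residuals of the optimum while pushing its competitors away. An injection favouring the current winner also underlies the proof of the isolation lemma by Ta-Shma (2015).

## 2. Basic definitions and notations

Let $X\subset\mathbf Z^n$ be finite, and let $C\in\mathbf R^{m\times n}$ have rows $C_i$. For $x\in X$, arrange the numbers $|C_ix|$ as
$$f_1(x)\ge f_2(x)\ge\dots\ge f_m(x).$$
Let $L(C)$ be the set of lexicographic minimizers of $(f_1,\dots,f_m)$ on $X$. Opposite vectors have equal residuals, so we keep at most one of $x,-x$ in $X$. A system with a right-hand side is covered by fixing a coordinate.

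Write $\|C'\|$ for the largest absolute entry of $C'$, and put $\Omega(\varepsilon)=\{C':\|C'\|<\varepsilon\}$. The five types of stability impose the following requirements for all $C'\in\Omega(\varepsilon)$:

- stability: $L(C+C')\subseteq L(C)$;
- strong stability: $L(C+C')\cap L(C)\ne\emptyset$;
- quasi-stability: $L(C+C')\supseteq L(C)$;
- strong quasi-stability: one fixed element of $L(C)$ belongs to $L(C+C')$;
- unalterability: $L(C+C')=L(C)$.

The corresponding radius is the supremum of the admissible $\varepsilon$. Throughout, $\rho$ denotes any one of these five radii.

Fix a constant $B\ge1$. We assume the following.

**(A1)** $n/B\le m\le Bn$.

**(A2)** $|X|\ge e^{n/B}$. All elements of $X$ have the same Euclidean norm $\nu\le B\sqrt n$ and the same $l_1$-norm $h$.

**(A3)** $C=A+G$, where $G$ has independent standard normal entries and is independent of $A$. The rows of $A$ are independent and identically distributed, and $\mathbf P(|A_1u|>t)\le2e^{-t^2/B^2}$ for all unit vectors $u$ and all $t>0$.

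Assumption (A2) admits every exponentially large set of sign vectors, and every exponentially large set of Boolean vectors of equal cardinality. In (A3) one may take $A=0$ or a random sign matrix. By rescaling, the noise may have any fixed positive size.

Constants, including those in $O(\cdot)$, depend only on $B$ unless stated otherwise, and $n$ is sufficiently large.

Almost surely the numbers $|C_ix|$, over all pairs $(i,x)$, are distinct. Hence $f_1$ has a unique minimizer $x^*$, and $L(C)=\{x^*\}$. Put
$$s_k=f_1(x^*)-f_{k+1}(x^*),\qquad \Delta=\min_{x\in X\setminus\{x^*\}}f_1(x)-f_1(x^*).$$
A perturbation $C'$ changes each residual by at most $h\|C'\|$. This fact and the definitions give, for each of the five radii,
$$2h\rho\ge\Delta,\qquad\qquad \|C'\|<\rho\ \Rightarrow\ x^*\in L(C+C').\tag{1}$$

In the proofs we use the normalized objects
$$U=X/\nu,\qquad F(u)=\max_i|C_iu|,\qquad u^*=x^*/\nu,\qquad r=F(u^*).$$

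For an integer $d\ge1$,
$$|\{z\in\mathbf Z^n:\|z\|_2^2\le d\}|\le|\{z\in\mathbf Z^n:\|z\|_1\le d\}|\le2^d\binom{n+d}{d}\le\Big(\frac{2e(n+d)}d\Big)^d.\tag{2}$$
Together with (A2), this shows that $\log|X|$, $\nu^2$ and $h$ are all of order $n$.

## 3. The optimal residual

We first locate $r$ up to a constant factor. The upper bound follows the method of adding one constraint at a time, developed for perceptrons by Talagrand (2011) and by Nakajima and Sun (2023).

We use two standard facts about a standard normal row $g$ and unit vectors $v^1,\dots,v^J$ (Ledoux and Talagrand, 1991). If the vectors are pairwise at distance at least $\delta_0$, then $\mathbf E\max_j gv^j\ge c_0\delta_0\sqrt{\log J}$ with an absolute constant $c_0>0$ (Sudakov's inequality). The maximum falls below its mean by $t$ or more with probability at most $e^{-t^2/2}$.

**LEMMA 1** *Under (A1)–(A3) there are constants $0<a<1<b$ such that $a\le r\le b$ with probability $1-O(1/n)$.*

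*Proof.* For a unit vector $u$ we have $\mathbf P(|C_iu|\le a)\le a$. Thus $\mathbf P(r<a)\le|X|a^m\le e^{-n}$ if $a$ is small. The upper bound takes three steps. Let $1\le y\le2\log n$.

*Step 1.* Fix $V\subseteq U$ with $|V|\ge e^{n/(4B)}$. By (2), there is $\delta_0>0$ such that each point of $U$ has at most $e^{n/(8B)}$ points of $U$ within distance $\delta_0$.

Sample $J=\lceil e^{K_1y}\rceil$ points independently and uniformly from $V$, where $c_0\delta_0\sqrt{K_1}=3$. They are $\delta_0$-separated except with probability at most $J^2e^{-n/(8B)}\le e^{-2y}$. By the two facts above, the probability that all of them satisfy $gv<\sqrt y$ is at most $2e^{-2y}$.

If less than a fraction $1/(2J)$ of $V$ satisfies $gv\ge\sqrt y$, the sample misses that part with probability at least $1/2$. So the set of such rows $g$ has probability at most $4e^{-2y}$. For a large constant $K_2$, Markov's inequality shows that the fraction with $gv>K_2\sqrt y$ exceeds $1/(4J)$ with probability at most $4Je^{-K_2^2y/2}\le e^{-2y}$. Hence, with probability at least $1-5e^{-2y}$,
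$$|\{v\in V:\sqrt y\le gv\le K_2\sqrt y\}|\ge|V|/(4J).\tag{3}$$
The same holds for $-g$.

*Step 2.* Let $|V|\ge e^{n/(2B)}$. We claim that, for some constant $K_3$,
$$\mathbf P\big(|\{v\in V:|C_1v|\le1\}|<e^{-K_3y^2}|V|\big)=O(e^{-y}).\tag{4}$$
With probability at least $1-4e^{-y}$, at least half of $V$ satisfies $|A_1v|\le B\sqrt y$. Keep those points. Write $G_1=M^{-1/2}(g^1+\dots+g^M)$ with independent standard normal rows and $M=\lceil(K_2+B)^2y\rceil$. Add these summands to $A_1$ one at a time.

Before each addition, keep at least half of the remaining points so that their current values have a common sign. Then use (3) to keep the points whose increment has the opposite sign and length between $\sqrt{y/M}$ and $1$.

For a retained point, an absolute value above $1$ decreases by at least $\sqrt{y/M}$, while an absolute value at most $1$ remains at most $1$. Since $\sqrt{yM}\ge B\sqrt y$, every retained point ends with $|C_1v|\le1$.

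The retained fraction is at least $\frac12(8J)^{-M}\ge e^{-K_3y^2}$. In particular, all intermediate sets are large enough for Step 1. The failure probability is at most $4e^{-y}+5Me^{-2y}$, which proves (4).

*Step 3.* For $b>1$, let $V_i$ consist of the points of $U$ whose residuals in rows $1,\dots,i$ are at most $b$. Put $\ell_i=\log(|V_{i-1}|/|V_i|)$ if $|V_{i-1}|\ge e^{n/(2B)}$, and $\ell_i=0$ otherwise. Let $\bar\ell_i=\min\{\ell_i,4K_3\log^2n\}$.

By (4), $\ell_i=\bar\ell_i$ for all $i$ with probability $1-O(1/n)$. Also by (4), the second moment of $\bar\ell_i$ given the preceding rows is $O(1)$, uniformly in $b$.

The expected fraction of $V_{i-1}$ removed by row $i$ is at most $\sup_u\mathbf P(|C_1u|>b)$, which tends to zero as $b\to\infty$. By the Markov and Cauchy–Schwarz inequalities, we can therefore fix $b$ so that the conditional mean of each $\bar\ell_i$ is at most $1/(4B^2)$.

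Chebyshev's inequality for martingales now gives $\sum_i\bar\ell_i\le n/(2B)$ with probability $1-O(1/n)$. On these events $|V_i|\ge e^{n/(2B)}$ for all $i\le m$, by induction. Thus $r\le b$. ■

## 4. Isolation of the optimum

Let $c$ denote an independent copy of a row of $C$.

**LEMMA 2** *There is a constant $\gamma>0$ with the following property. For $t\in[a,b]$, $0<w\le a$, and unit vectors $u,v$ with $0<\alpha=\|u-v\|_2\le1$,*
$$\mathbf P(t-w<|cu|<t)\ge\gamma w,\qquad \mathbf P(|cu|<t,\ |cv|>t+\alpha)\ge\gamma\alpha.$$

*Proof.* Write $v=qu+\sqrt{1-q^2}\,u'$, where $u'$ is a unit vector orthogonal to $u$. Then $q=1-\alpha^2/2$ and $\sqrt{1-q^2}\ge\alpha/2$.

With probability at least $1/2$ we have $|A_1u|,|A_1u'|\le2B$. So the density of $(cu,cu')$ is bounded below by a positive constant on any fixed compact set. This gives the first inequality. For the second, note that $t-a\alpha<cu<t$ and $cu'\ge2(a+b+1)$ imply
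$$cv\ge t-a\alpha-b\alpha^2/2+(a+b+1)\alpha>t+\alpha.\qquad■$$

The next lemma controls the dependence of the optimum on the data. It says that any sufficiently likely kind of equation that the optimum satisfies must occur in the system.

**LEMMA 3** *For $u\in U$ and $t>0$, let $R(u,t)\subseteq\{c:|cu|<t\}$ be a jointly measurable family of sets of rows, and let $p(u,t)=\mathbf P(c\in R(u,t))$. Let $p>0$, and let $j$ be an integer with $0\le j\le pm/6$. Denote by $E$ the event that $p(u^*,r)\ge p$ and at most $j$ rows of $C$ belong to $R(u^*,r)$. Then*
$$\mathbf P(E)\le3e^{-pm/6}.$$

*Proof.* Put $l=\lfloor pm/6\rfloor$. We may assume $l\ge1$. Consider $m+l$ independent rows. For a set $I$ of $l$ indices, let $(u_I,r_I)$ be the optimum and optimal value of the system formed by the rows outside $I$. Let $E_I$ be the event that this subsystem satisfies $E$ and that every row in $I$ belongs to $R(u_I,r_I)$. By independence, $\mathbf P(E_I)\ge p^l\,\mathbf P(E)$.

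On $E_I$, the rows in $I$ leave the largest residual of $u_I$ unchanged and cannot decrease that of any other point. Therefore $(u_I,r_I)$ is the optimum and optimal value of the full system. In particular, it is the same pair for every $I$ such that $E_I$ occurs.

At most $j+l$ rows of the full system lie in the corresponding set $R$, and $I$ is a subset of their indices. So at most $\binom{j+l}l$ of the events $E_I$ occur together. Taking expectations,
$$\binom{m+l}{l}p^l\,\mathbf P(E)\le\binom{j+l}{l}.$$
Hence $\mathbf P(E)\le\big((j+l)/(pm)\big)^l\le3^{-l}$. ■

**THEOREM 1** *Under (A1)–(A3) there is a constant $\delta\in(0,1)$ such that, with probability $1-O(1/n)$, every $x\in X\cup(-X)$ with $0<\|x-x^*\|_2\le\delta\nu$ satisfies*
$$f_1(x)>f_1(x^*)+\|x-x^*\|_2.$$

*Proof.* Fix $z\in\mathbf Z^n$ with $1\le d=\|z\|_2^2\le\delta^2\nu^2$, and put $\alpha=\sqrt d/\nu$. Apply Lemma 3 with $j=0$, $p=\gamma\alpha$ and
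$$R(u,t)=\{c:|cu|<t,\ |c(u+z/\nu)|>t+\alpha\}.$$
Suppose that $r\in[a,b]$, and that $x=x^*+z$ lies in $X\cup(-X)$ and violates the asserted inequality. Then $E$ occurs, by Lemma 2. This has probability at most $3\exp(-\gamma\sqrt{dn}/(6B^2))$.

By (2), the number of vectors $z$ with a given $d\le n$ is at most $\exp(d\log(4en/d))$. For small $\delta$, this is at most $\exp(\gamma\sqrt{dn}/(12B^2))$ throughout the range $d\le\delta^2B^2n$. Summing over $d$ and using Lemma 1 completes the proof. ■

**COROLLARY 1** *Under (A1)–(A3), with probability $1-O(1/n)$, the following holds for all $\|C'\|\le1/(2h)$. Every element of $L(C+C')$ other than $x^*$ is at Euclidean distance more than $\delta\nu$ from both $x^*$ and $-x^*$.*

**REMARK 1** The same count applies to uniformly random solutions. Let $X\subseteq\{-1,1\}^n$ be arbitrary, let $m\ge n/B$, and let $T$ be a fixed closed half-line or a closed bounded interval of positive length. Put $S=\{x\in X:G_ix/\sqrt n\in T\text{ for all }i\}$.

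For a set $D$ of $d\le n/4$ coordinates, let $x^D$ be $x$ with those signs reversed. Let $\pi$ be the probability that $S\ne\emptyset$ and a uniform $x\in S$ has $x^D\in S$. The computation of Lemma 2 at an endpoint of $T$ shows that a new row accepts $x$ and rejects $x^D$ with probability $p\ge\gamma_T\sqrt{d/n}$.

In a system of $m+l$ rows, consider the events that a uniform solution $x$ exists and $x^D$ violates exactly a prescribed set of $l$ rows. These events are disjoint. Each has probability at least $p^l\pi$, because extra rows can only increase the chance that a surviving solution is drawn. Thus $\binom{m+l}lp^l\pi\le1$.

Take $l=\lfloor pm/6\rfloor$ and sum over $D$ as above. For some $\delta'=\delta'(B,T)>0$, the probability that $S\neq\emptyset$ and a uniform solution has another solution within Hamming distance $\delta'n$ is $O(e^{-\delta'\sqrt n})$. For a half-line and the whole cube, this is the freezing predicted in statistical physics (Krauth and Mézard, 1989; Huang and Kabashima, 2014). It is not used below.

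## 5. The stability radius

**THEOREM 2** *Assume (A1)–(A3). For each of the five radii, uniformly in integers $1\le k\le n^{1/5}$ and real $\theta\ge0$,*
$$\mathbf P(2h\rho>\theta s_k)=\frac1{(1+\theta)^k}+O\Big(k(k+\log n)\sqrt{\frac{\log n}{n}}\Big).$$
*The same formula holds for $\mathbf P(\Delta>\theta s_k)$.*

*Proof.* By (1), it suffices to bound $\mathbf P(\Delta>\theta s_k)$ from below and $\mathbf P(2h\rho>\theta s_k)$ from above. For a large constant $K$, put
$$w=\frac{K(k+\log n)}n,\qquad \eta=kw\sqrt{n\log n},\qquad W=(1+\theta)w.$$
Then $\eta=o(1)$, and the claimed error is $O(\eta)$. We may assume $1+\theta\le1/\eta$. Larger values follow by monotonicity, since $(1+\theta)^{-k}\le\eta$ at that endpoint. Consequently $W\le(n\log n)^{-1/2}$ and $2W<1/\nu$.

*Step 1: a typical event.* Put $q_0=1-\delta^2/2$ and $\sigma=s_k/\nu$. Call $v\in U\setminus\{u^*\}$ *near* if $|v^Tu^*|\ge q_0$, and *far* otherwise. Let $\mathcal G$ be the event that:

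(i) all residuals are distinct and $a\le r\le b$;

(ii) $F(v)>r+1/\nu$ for every near $v$;

(iii) $\sigma\le w$;

(iv) for all $i$, $\|G_i\|_2,\|C_i\|_2\le K\sqrt n$ and $|G_iC_i^T-n|\le K\sqrt{n\log n}$.

Each condition fails with probability $O(1/n)$. For (i) and (ii), use Lemma 1 and Theorem 1. For (iii), use Lemmas 1–3 with $R(u,t)=\{c:t-w<|cu|<t\}$, $j=k-1$ and $p=\gamma w$. For (iv), apply (A3) to a $\frac12$-net of the unit sphere with at most $5^n$ points to bound $\|A_i\|_2$. Then apply the usual tail bounds to $G_iC_i^T=\|G_i\|_2^2+G_iA_i^T$.

*Step 2: a transformation.* For $C\in\mathcal G$ write $u=u^*$. Let $I$ index the $k$ largest residuals of $u$, and let $t=r-\sigma$ be the next largest. For $i\in I$, decompose
$$C_i=\beta_iu^T+D_i,\qquad D_iu=0.$$
Put $\tau=2W/(a(1-q_0))$. For $\lambda\in\{1+\theta,(1+\theta)^{-1}\}$, define $\widetilde C=\Phi_\lambda(C)$ by leaving the rows outside $I$ unchanged and setting
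$$\widetilde C_i=\tilde\beta_iu^T+(1+\tau)D_i,\qquad \tilde\beta_i=\operatorname{sign}(\beta_i)\big(t+\lambda(|\beta_i|-t)\big),\qquad i\in I.$$
A tilde will mark quantities computed from $\widetilde C$. We have $|\tilde\beta_i-\beta_i|\le\theta\sigma<W$. The $k$ largest residuals of $u$ remain in the rows $I$, and
$$\widetilde F(u)=t+\lambda\sigma.\tag{5}$$

Let $v\in U\setminus\{u\}$ and $i\in I$, and suppose $|C_iv|\ge r$. Since $|\beta_i|\le r$, the number $D_iv$ has the sign of $C_iv$, and $|D_iv|\ge r(1-|u^Tv|)$. Therefore
$$|\widetilde C_iv|\ge|C_iv|+\tau r(1-|u^Tv|)-W.$$
By the choice of $\tau$,
$$v\text{ far},\quad i\in I,\quad |C_iv|\ge r\quad\Longrightarrow\quad|\widetilde C_iv|\ge|C_iv|+W.\tag{6}$$
Now consider the row attaining $F(v)>r$. Either it is unchanged, or the preceding inequalities apply to it. Using (ii), we obtain
$$\widetilde F(v)\ge F(v)\ \text{ for far }v,\qquad \widetilde F(v)\ge F(v)-W>r+W\ \text{ for near }v.\tag{7}$$

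*Step 3: the change of measure.* Condition on $A$. Let $\mathcal H\subseteq\mathcal G$ be a measurable set of matrices for which $u$ remains the unique optimum after the transformation. Then $\Phi_\lambda$ is injective on $\mathcal H$: from $\widetilde C$ one recovers $u$, then $I$ and $t$, and then $C$.

Split $\mathcal H$ according to $u$, $I$, the row attaining $t$, and the signs of the numbers $C_iu$. On each piece $\Phi_\lambda$ is linear and block triangular, because $t$ depends only on an unchanged row. Its determinant is $\lambda^k(1+\tau)^{k(n-1)}$.

For $i\in I$ we have $\widetilde C_i-C_i=\tau C_i+\zeta_iu^T$, where $\zeta_i=\tilde\beta_i-\beta_i-\tau\beta_i=O(W)$. By (iv) and $W\le n^{-1/2}$,
$$\tfrac12\big(\|\widetilde C_i-A_i\|_2^2-\|G_i\|_2^2\big)=\tau G_iC_i^T+\zeta_iG_iu+O(W^2n)=\tau n+O(W\sqrt{n\log n}).$$
Also $(n-1)\log(1+\tau)=\tau n+O(W\sqrt n)$. So the terms $\tau n$ from the Gaussian density and from the determinant cancel, and
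$$\mathbf P(\Phi_\lambda\mathcal H\mid A)=\lambda^ke^{O((1+\theta)\eta)}\,\mathbf P(\mathcal H\mid A).\tag{8}$$

*Step 4: the lower bound.* Take $\lambda=(1+\theta)^{-1}$ and $\mathcal H=\mathcal G$. By (7), every competitor has $\widetilde F(v)>r$. By (5), $u$ remains the unique optimum, $\tilde\sigma=\lambda\sigma$, and
$$\widetilde\Delta/\nu>(1-\lambda)\sigma=\theta\tilde\sigma.$$
Thus the image lies in the event $\{\Delta>\theta s_k\}$. Averaging (8) over $A$ gives
$$\mathbf P(\Delta>\theta s_k)\ge(1+\theta)^{-k}e^{-O((1+\theta)\eta)}\,\mathbf P(\mathcal G)\ge(1+\theta)^{-k}-O(\eta).$$

*Step 5: the upper bound.* Take $\lambda=1+\theta$ and $\mathcal H=\mathcal G\cap\{2h\rho>\theta s_k\}$. Let $i_1\in I$ be the row attaining $F(u)$. We claim that every competitor $v$ satisfies
$$|C_{i_1}v|\ge r\qquad\text{or}\qquad F(v)>r+\theta\sigma.\tag{9}$$

Assume the contrary for some $v$. Choose $\varepsilon$ with $\theta s_k/(2h)<\varepsilon<\rho$, and put $\mu=\varepsilon h/\nu>\theta\sigma/2$. Add $\varepsilon\operatorname{sign}(\beta_{i_1})\operatorname{sign}(u)^T$ to row $i_1$. In this row the residual of $u$ becomes $r+\mu$, while that of $v$ stays below $r+\mu$.

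To each other row add a multiple of $\operatorname{sign}(v)^T$, with entries at most $\varepsilon$ in absolute value, that reduces the residual of $v$ to $\max\{0,|C_iv|-\mu\}$. This number is less than $r+\mu$. The whole perturbation has norm less than $\rho$ and makes $v$ strictly better than $u$. This contradicts (1) and proves (9).

By (6), (7) and (9), every competitor has $\widetilde F(v)>r+\theta\sigma$. By (5), $\widetilde F(u)=r+\theta\sigma$. So $u$ remains the unique optimum, and (8) applies. Its left side is at most $1$, whence
$$\mathbf P(2h\rho>\theta s_k)\le(1+\theta)^{-k}e^{O((1+\theta)\eta)}+O(1/n)\le(1+\theta)^{-k}+O(\eta).\qquad■$$

In the following corollaries, $n\to\infty$ along any sequence of problems satisfying (A1)–(A3) with a fixed $B$. The first follows by taking $k=1$ and $\theta=1/19,\ 19$. The second follows by replacing $\theta$ with $\theta/k$.

**COROLLARY 2** *The interval $[\,s_1/(38h),\ 19s_1/(2h)\,]$ contains $\rho$ with probability tending to $0.9$.*

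**COROLLARY 3** *If $k\to\infty$ and $k\le n^{1/5}$, then $2hk\rho/s_k$ converges in distribution to the exponential law with mean $1$.*

**COROLLARY 4** *The ratio $2h\rho/\Delta$ tends to $1$ in probability.*

Indeed, $2h\rho/s_1\ge\Delta/s_1$, and both variables have the same limit law, which is concentrated on $(0,\infty)$.

**THEOREM 3** *Under (A1)–(A3), for every $\varepsilon>0$ there is $M=M(B,\varepsilon)$ such that, for all large $n$,*
$$\mathbf P\big(M^{-1}n^{-3/2}\le\rho\le Mn^{-3/2}\big)\ge1-\varepsilon.$$

*Proof.* Recall that $\nu/(hn)$ is of order $n^{-3/2}$. For fixed $y>0$, Lemmas 1–3 with $j=0$ and a window of width $y/n$ give
$$\mathbf P(s_1>y\nu/n)\le3e^{-\gamma y/(6B)}+O(1/n).$$
Together with Theorem 2 for $k=1$, this proves the upper bound.

For the lower bound, fix $0<y\le1$. Restrict to matrices satisfying (i) and (ii) for which the operator norm of $G$ is $O(\sqrt n)$. These conditions hold with probability $1-O(1/n)$. With $u=u^*$, set
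$$\widetilde C=C-\frac yn\,Cuu^T.$$
Then $\widetilde F(u)=(1-y/n)r$, while $\widetilde F(v)\ge F(v)-(y/n)r|u^Tv|$. Considering near and far $v$ separately, we see that $u$ remains the unique optimum and
$$\widetilde\Delta/\nu\ge\min\{1/\nu,\ a(1-q_0)y/n\}=a(1-q_0)y/n.$$

In particular, the map is injective. Its determinant is $(1-y/n)^m=e^{-O(y)}$. Given $A$, it changes the logarithm of the density by $O(y)$, because $\|Gu\|_2$ and $\|Cu\|_2$ are $O(\sqrt n)$. Hence
$$\mathbf P\big(\Delta\ge a(1-q_0)y\nu/n\big)\ge1-O(y+1/n).$$
Choose $y$ small and apply (1). ■

## 6. Conclusions

Under (A1)–(A3), the five stability radii have the same limit law and are of order $n^{-3/2}$. The elementary bound $\Delta/(2h)$ is asymptotically exact. Although the first criterion $f_1$ almost surely selects the optimum by itself, the subsequent criteria, evaluated at that optimum, set the scale of its stability radius. By Corollary 1, any new optimum produced by a perturbation of norm at most $1/(2h)$ is at distance of order $\sqrt n$ from the old one.

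The results do not cover an arbitrary deterministic matrix $A$, since Lemma 3 uses identically distributed rows. They also leave open the case $m=o(n)$ and feasible sets whose elements have different norms.

## 7. Examples

In all three examples $A=0$. The first shows that the lower bound on $|X|$ cannot simply be omitted.

**EXAMPLE 1** Let $m=n$, and let $X$ consist of $(1,\dots,1,1)^T$ and $(1,\dots,1,-1)^T$. Put $z_i=\sum_{j<n}c_{ij}$. The gap between the two largest $|z_i|$ is of order $\sqrt{n/\log n}$ in probability, whereas $\max_i|c_{in}|=O(\sqrt{\log n})$ with probability tending to $1$. So $s_1$ is asymptotic to that gap.

With probability tending to $1$, every perturbation of norm below $s_1/(3n)$ leaves the same row $i$ maximal for both vectors. It also preserves the signs of $z_i$ and $c_{in}$, which decide the optimum. Hence $\mathbf P(2h\rho>s_1/2)\to1$, instead of $2/3$.

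The second example is covered by Theorem 2 although its number of solutions is far from the mean.

**EXAMPLE 2** Let $m=n$ be even, and let $X$ consist of the sign vectors whose last $n/2$ coordinates equal $1$. This is a system with a random right-hand side. Given the last $n/2$ columns, the expected number of points with $F\le t$ is $|X|\prod_ip_i$, where the $p_i$ are independent, identically distributed and nonconstant. By Jensen's inequality and the law of large numbers, for every fixed $t>0$ this is typically exponentially smaller than its mean.

For the whole cube, the normalization can be made deterministic.

**EXAMPLE 3** Let $X$ contain one vector from each opposite pair in $\{-1,1\}^n$. Put $p(t)=\mathbf P(|g|\le t)$ for a standard normal number $g$. Fix $\kappa>0$, and set $\alpha_c=\log2/\log(1/p(\kappa))$ and $m=\lfloor\alpha_cn-\log^2n\rfloor$.

Altschuler (2023a) proved that $r\le\kappa$ with high probability when $m\le\alpha_cn-K_\kappa\log n$, for a sufficiently large constant $K_\kappa$. The first moment bound then gives $r\to\kappa$ in probability.

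For fixed $u$, the numbers $-\log p(|G_iu|)$ are independent standard exponentials. Let $k=\lfloor n^{1/5}\rfloor$. The difference between the $(k+1)$-th smallest and the smallest is independent of the smallest. It lies within a factor $1\pm\varepsilon$ of $k/m$, except with probability at most $2e^{-c_\varepsilon k}$.

The expected number of points with $F\le\kappa$ is $e^{O(\log^2n)}$. By a union bound, this estimate therefore holds at $u^*$ with probability tending to $1$. Thus $s_k\sim k\sqrt n\,p(\kappa)/(m\,p'(\kappa))$ in probability, and Corollary 3 gives
$$\mathbf P(n^{3/2}\rho>\theta)\ \longrightarrow\ \exp\Big(-2\alpha_c\frac{p'(\kappa)}{p(\kappa)}\,\theta\Big).$$
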